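# Degrees of Non-Recoverability of the Joint Distribution from Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Recoverability algorithms for missing data ask whether an m-graph and the observed data determine the joint distribution. We ask how much is lost when they do not. The *ambiguity* of an m-graph is the supremum of the total variation distance between the joints of two models that agree on all observed probabilities, taken over all finite state spaces and all missingness rates. If no edge joins two missingness indicators, the ambiguity is 0 or 1. We show that this dichotomy fails in general. A graph with three partially observed variables has ambiguity exactly $1/3$. For every positive rational $s$, some graph without latent variables has ambiguity exactly $(2^s-1)/(2^s+1)$. There are also graphs with $N$ variables whose ambiguity is positive but at most $N^{-\Omega(N)}$. Every sound recoverability algorithm must fail on these graphs, although the graph alone guarantees that the data determine the joint almost exactly.

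## 1 Introduction

When data are missing not at random, what can be learned from them depends on the mechanism that removes the values. Mohan et al. [2] proposed describing this mechanism by a directed acyclic graph (DAG), called an *m-graph*. The joint distribution is *recoverable* if any two models for the graph that produce the same observed data have the same joint. Tian [1] gave a sound algorithm, REJ, for recovering the joint in m-graphs with latent variables, and asked whether its failure implies non-recoverability. Later work found further recoverable models [5, 6, 7] and further obstructions [8, 9].

Even a complete algorithm would leave open what a negative answer means. Non-recoverability says that two indistinguishable models differ, but not by how much. There is a natural reason to expect the worst. Recoverability quantifies over state spaces, so one can replace every variable by a vector of independent copies and drive the two joints as far apart as possible. If this always worked, a yes-or-no algorithm would capture every worst-case guarantee on the joint that a graph can provide.

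In this paper we show that it does not always work. We construct m-graphs in which the joint is not recoverable and yet is determined to within an arbitrarily small error. The guarantee needs no assumption on the number of states, the strength of the dependencies, or the fraction of missing values. We compute the worst-case error of these graphs exactly, and the values obtained are dense in $[0,1]$. To our knowledge, no m-graph with a worst-case error strictly between 0 and 1 was known before.

Section 2 fixes the model. Section 3 defines ambiguity, reviews earlier work, and proves the dichotomy for graphs without edges between indicators. Section 4 gives the constructions, and Section 5 concludes. The proof of the main theorem and the removal of latent variables are in the Supplementary Material.

## 2 The missing data model

We use the notation of [1]. An m-graph $G$ is a DAG over $V\cup L\cup R$. The variables in $L$ are latent. The set $V$ consists of the always observed variables $V_o$ and the partially observed variables $V_m$. Each $W\in V_m$ has a binary indicator $R_W\in R$, which is 0 when $W$ is observed and 1 when it is missing. All children of indicators are indicators. In our constructions $V_o=\emptyset$.

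A *model* for $G$ assigns a finite state space to each variable in $V\cup L$ and a conditional probability table to each node. Its *joint* is $P(V)$, and its *manifest distribution* is the collection

$$\{P(V_o,S,R_S=0,R_{V_m\setminus S}=1): S\subseteq V_m\}.$$

As in [1], the case $L=\emptyset$ is called *Markov*.

## 3 Ambiguity

Two models for $G$ are *equivalent* if they have the same state spaces for $V$ and the same strictly positive manifest distribution. A quantity is *recoverable* if equivalent models always agree on it. Let $d(P_1,P_2)=\max_A|P_1(A)-P_2(A)|$ denote total variation distance.

**Definition 1 (Ambiguity)** *The ambiguity $\Delta(G)$ of an m-graph $G$ is the supremum of $d(P_1(V),P_2(V))$ over all pairs of equivalent models for $G$.*

Thus $P(V)$ is recoverable if and only if $\Delta(G)=0$.

**Example 1** *The graph $X\to R_X$ has ambiguity 1. If each of two values of $X$ is observed with probability $\epsilon$, the remaining mass $1-2\epsilon$ may belong to either value.*

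Up to a factor of two, $\Delta(G)$ is the best error that unlimited data can guarantee. Every estimator has expected error at least $d(P_1(V),P_2(V))/2$ in one of two equivalent models. Conversely, fix all state spaces and fit tables whose manifest distribution is nearest to the empirical one. The tables range over a compact set, and almost surely every limit point of the fits has the true manifest distribution. If that distribution is positive, the limiting error is at most $\Delta(G)$.

### 3.1 Previous work

Work on m-graphs has mostly concerned whether $\Delta(G)=0$. Sufficient conditions and algorithms appear in [1, 2, 3, 4, 5, 7]. Nabi et al. [6] characterized recoverability of the full law $P(V,R)$. Obstructions to recovering $P(V)$ include self-censoring, the criss-cross structure [8], and the extensions of both obtained by Karvanen [9].

Partial identification bounds a query for a given observed distribution [10, 11], and Duarte et al. [12] compute such bounds for given finite state spaces. Closest to our question is the $\epsilon$-identifiability of Li et al. [13], who obtain narrow intervals for causal quantities from numerical assumptions, such as a confounder being rare. Our bounds follow from the graph alone.

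### 3.2 A zero–one law

The standard device of independent copies settles a large class of graphs.

**Theorem 1** *If no edge of $G$ joins two indicators, then $\Delta(G)\in\{0,1\}$.*

*Proof:* Take two equivalent models with different joints, and form $n$ independent copies of each. Replace every variable in $V\cup L$ by the vector of its copies, and every indicator by the maximum of its copies. Indicators have no children, so the results are models for $G$.

The new observed record is a function of the $n$ old ones, so the new manifest distributions agree. They are positive because all copies can have the same missingness pattern. By the law of large numbers, the distance between the $n$-fold products of two distinct joints tends to 1. □

The same argument applies to every m-graph if indicators may take arbitrarily many nonzero values, since the vector of copies can then serve as the indicator. Any intermediate value of $\Delta$ must therefore come from the fact that there is only one way to be missing.

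## 4 Ambiguity of the joint

### 4.1 Utility lemmas

The first lemma says that a common latent parent lets us prescribe, up to scale, the probability that each subset of a group of indicators vanishes. It uses response-function variables [11] and the Möbius parameters of [14].

**Lemma 1** *Let $K_1,\dots,K_k$ be binary variables, let $W_1,\dots,W_k$ be sets of other variables, and put $W_S=\bigcup_{i\in S}W_i$. For each nonempty $S\subseteq\{1,\dots,k\}$ let $\pi_S$ be a positive function of $w_S$. Then there are a finite variable $U$, positive tables $P(U)$ and $P(K_i|W_i,U)$, and constants $\gamma_S>0$ such that, for all nonempty $S$ and all $w_S$,*

$$\sum_uP(u)\prod_{i\in S}P(K_i=0|w_i,u)=\gamma_S\,\pi_S(w_S).\tag{1}$$

*Proof:* Let $U$ range over the pairs $(S,w_S)$, including one pair with $S=\emptyset$. At first, let $K_i=0$ exactly when the pair $U=(S,w_S)$ has $i\in S$ and $w_S$ agrees with the value of $W_i$. The left side of (1) is then $P(U=(S,w_S))$ plus the probabilities of some pairs whose set strictly contains $S$.

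Assign weights to the pairs in order of decreasing $|S|$. At each step choose $\gamma_S$ so large that the weights forced by (1) are positive. Give the empty pair weight 1, and divide all weights and constants by the total weight.

Together with $\sum_uP(u)=1$, the equations (1) form a square triangular system for $P(U)$, with unit diagonal and a positive solution. Now replace the entries 0 and 1 in the tables of the $K_i$ by $\epsilon$ and $1-\epsilon$. For small $\epsilon>0$ the system still has a positive solution. □

The next lemma is where binary indicators enter. In its applications, $a$ is the mass on which an indicator is 0 and $Q-a$ is the mass on which it is 1.

**Lemma 2** *(i) Let $Q_1,Q_2$ be positive functions of $y$, and let $0\le a(x,y)\le\min(Q_1(y),Q_2(y))$. Suppose that nonnegative functions $w_1,w_2$, neither identically zero, satisfy*

$$\sum_xw_1(x)\,[Q_1(y)-a(x,y)]=\sum_xw_2(x)\,[Q_2(y)-a(x,y)]\tag{2}$$

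*for all $y$. Then $\alpha Q_1\le Q_2$ and $(1-\alpha)Q_2\le Q_1$ for some $\alpha\in(0,1)$.*

*(ii) Let $x,y\in\{-1,1\}$, and let $Q$ be positive with $1/2<Q(1)/Q(-1)<2$. There are $\tau\in(-1,1)$ and a function $a(x,y)$ of the product $xy$, with $0<a<\min Q$, such that*

$$\sum_x(1+\tau x)\,[Q(y)-a(x,y)]\tag{3}$$

*does not depend on $y$.*

*Proof:* (i) Put $\omega_t=\sum_xw_t(x)$. The left side of (2) is at least $\omega_1(Q_1-Q_2)$, and the right side is at most $\omega_2Q_2$. This gives the first inequality with $\alpha=\omega_1/(\omega_1+\omega_2)$. The second is symmetric.

(ii) Write $Q(y)=\bar Q+\delta y$ and $q=\min Q$. The hypothesis says $|\delta|<q/2$. Choose $\beta$ with $|\delta|<\beta<q/2$, and set $a=q/2+\beta xy$ and $\tau=\delta/\beta$. Then (3) equals $2\bar Q-q$. □

**Lemma 3** *Let $s>0$, $\alpha\in(0,1)$ and $\beta=1-\alpha$. If two distributions satisfy $\alpha^sP_1\le P_2$ and $\beta^sP_2\le P_1$, then*

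$$d(P_1,P_2)\le\frac{2^s-1}{2^s+1}.$$

*Proof:* Choose an event $A$ with $D=P_1(A)-P_2(A)=d(P_1,P_2)$. We have $D\le(1-\alpha^s)P_1(A)$ and $D\le(1-\beta^s)P_2(A^c)$. Since $P_1(A)+P_2(A^c)=1+D$,

$$D\left(\frac1{1-\alpha^s}+\frac1{1-\beta^s}\right)\le1+D.\tag{4}$$

Let $F(\alpha)=(1-\alpha^s)(1-\beta^s)$ and $\phi(t)=(t^{-s}-1)/(1-t)$. Convexity of $t^{-s}$ makes $\phi$ decreasing on $(0,1)$, and

$$\frac{F'(\alpha)}{F(\alpha)}=\frac{s}{\alpha\beta}\left(\frac1{\phi(\beta)}-\frac1{\phi(\alpha)}\right).$$

Hence $F$ is largest at $\alpha=1/2$. By the inequality of arithmetic and geometric means, the bracket in (4) is at least $2/(1-2^{-s})$. Solving for $D$ gives the claim. □

### 4.2 A graph with three variables

Let $G_0$ be the m-graph of Figure 1, with $V_m=\{X,Y,Z\}$ and one latent variable $U$.

| Node | $X,\ Y,\ U$ | $Z$ | $R_Z$ | $R_X$ | $R_Y$ |
|---|---|---|---|---|---|
| Parents | none | $Y$ | $X,Y$ | $Z,U$ | $X,R_Z,U$ |

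Figure 1: The m-graph $G_0$.

**Theorem 2** $\Delta(G_0)=1/3$.

*Proof: Upper bound.* The variables $X$ and $R_X$ are independent, so $P(x)$ is recoverable. Given $(X,Y,Z,R_Z)$, the law of $R_X$ depends only on $Z$, and the law of $(R_X,R_Y)$ does not depend on $Y$. Therefore

$$P(x,y,z,R_Z=0)=P(z,R_Z=0)\,P(x|z,R_Z=R_X=0)\,P(y|x,z,R=0)\tag{5}$$

is recoverable. The left side equals $P(x)\,a(x,y)\,P(z|y)$, where $a(x,y)=P(y)P(R_Z=0|x,y)$. So $a$ and $P(z|y)$ are recoverable.

The manifest distribution also gives

$$P(y,R_Z=1,R_Y=0)=\sum_xw(x)\,[P(y)-a(x,y)],\tag{6}$$

where $w(x)=P(x)\sum_uP(u)P(R_Y=0|x,R_Z=1,u)$. For two equivalent models, Lemma 2(i) and Lemma 3 with $s=1$ give $d(P_1(Y),P_2(Y))\le1/3$. The models share $P(x)$ and $P(z|y)$, so the same bound holds for their joints.

*Lower bound.* Let $X,Y,Z$ take values $\pm1$, with $X$ uniform and $P(Y=1)=p\in(1/2,2/3)$. Take $a$ and $\tau$ from Lemma 2(ii) with $Q(y)=P(y)$, and set $P(R_Z=0|x,y)=a(x,y)/P(y)$. Let $Z$ equal $Y$ flipped with probability $\epsilon>0$. For small $\epsilon$, the solution $\psi$ of

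$$\sum_zP(z|y)\,\psi(x,z)=\frac1{P(y)-a(x,y)}\tag{7}$$

is positive. Define the tables of $U,R_X,R_Y$ by Lemma 1. When $R_Z=0$, take all three functions $\pi$ equal to 1. When $R_Z=1$, take

$$\pi_{\{X\}}=1,\qquad\pi_{\{Y\}}=1+\tau x,\qquad\pi_{\{X,Y\}}=\psi(x,z).$$

Obtain a second model by negating $x,y,z$ in all tables. By inclusion–exclusion, the models are equivalent if, for each $S\subseteq\{X,Y\}$, both $P(S,Z,R_S=0,R_Z=0)$ and $P(S,R_S=0,R_Z=1)$ are invariant under negation.

The first is a multiple of a marginal of $a(x,y)P(z|y)$, which is invariant. The second is constant in every case. This is trivial for $S=\emptyset$. For $S=\{X\}$ it holds because $\sum_ya(x,y)$ is constant, for $S=\{Y\}$ by (3), and for $S=\{X,Y\}$ by (7). The two joints are at distance $2p-1$, which tends to $1/3$ as $p\to2/3$. □

### 4.3 Graphs with prescribed ambiguity

To obtain other values, we apply Lemma 2 to a reweighted version $Q$ of $P(Y)$, and force equivalent models to satisfy $P_1/P_2=(Q_2/Q_1)^s$. The exponent is encoded by a family of sets.

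**Definition 2 (Lever)** *A lever with ratio $s>0$ is a family $T_1,\dots,T_k\subseteq\{1,\dots,m\}$ such that the real linear system*

$$h+\sum_{j\in T_i}g_j=0,\qquad i=1,\dots,k,\tag{8}$$

*has a solution with $h=1$, and all its solutions satisfy $h=-s(h+g_1)$.*

Given a lever, put $T_0=\{0,1\}$, $T_*=\{1\}$ and $I=\{0,1,\dots,k,*\}$. Below, $j$ ranges over $0,\dots,m$. The associated m-graph has the following nodes, with parents as in Figure 2.

- The *core indicators* are $B_0,\dots,B_m$ and $K_i$ for $i\in I$. Each is the indicator of its own partially observed variable. We call these the $Z$-variables and order them arbitrarily.
- The other partially observed variables are $E_0,\dots,E_k,E_*,X,Y$. Their indicators, in this order, are the *late indicators*.
- The latent variables are $L_0,\dots,L_m$ and $U$.

For $i\in I$ let $N_i=\{K_i\}\cup\{B_j:j\in T_i\}$, and let $Z_{N_i}$ be the $Z$-variables of the indicators in $N_i$.

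| Node | Parents |
|---|---|
| $X,\ Y,\ L_j,\ U$ | none |
| a $Z$-variable | $X$, $Y$, all earlier $Z$-variables |
| $E_0$ | $X,Y$ |
| $E_i$, $1\le i\le k$ | $E_{i-1}$ |
| $E_*$ | $E_k$ |
| $B_0$ | $X,Y,L_0$ |
| $B_j$, $j\ge1$ | $Y,L_j$ |
| $K_i$, $0\le i\le k$ | $U$; $B_j$ for $j\in T_i$; $L_j$ for $j\notin T_i$ |
| $K_*$ | $X$ and the parents of $K_0$ |
| $R_{E_i}$, $i\in I$ | $Z_{N_i}$, all core indicators, all earlier late indicators |
| $R_X$ | $E_k$, all core indicators, all earlier late indicators |
| $R_Y$ | $E_*$, all core indicators, all earlier late indicators |

Figure 2: The m-graph of a lever. It has $m+2k+7$ partially observed variables and $m+2$ latent variables.

For $1\le i\le k$, the cases with $N_i=0$ enforce the $i$th equation of (8). The cases with $N_0=0$ and $N_*=0$ play the roles of (5) and (6). The rest of the graph prevents the data from revealing more.

**Theorem 3** *The m-graph $G$ of a lever with ratio $s$ has*

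$$\Delta(G)=\frac{2^s-1}{2^s+1}.$$

We prove Theorem 3 in Section 6.1. Theorem 4 in Section 6.2 shows that the latent variables can be made partially observed without changing the ambiguity.

**Example 2** *Take the sets $\{2\},\{3\},\{4\},\{2,3,4,5\},\{1,5\}$. System (8) gives $g_2=g_3=g_4=-h$, $g_5=2h$ and $g_1=-3h$. This is a lever with ratio $1/2$, and its graph has ambiguity $3-2\sqrt2\approx0.172$.*

**Corollary 1** *(i) For all positive integers $p,q$ there is a Markov m-graph with $O(\log(p+q))$ variables and ambiguity exactly $(2^{p/q}-1)/(2^{p/q}+1)$. In particular, the ambiguities of Markov m-graphs are dense in $[0,1]$.*

*(ii) For $N=8n+21$ and $n\to\infty$, there are Markov m-graphs with $|V|=N$ and*

$$0<\Delta(G)\le N^{-(1/16-o(1))N}.$$

*Proof:* By Theorems 3 and 4 it suffices to construct levers. Start with the indices $1,2$ and the set $\{2\}$, so that $g_2=-h$. The ratio is $s$ if we can force $g_1=(1+1/s)g_2$ while leaving $h$ free.

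Any equation $\sum_{j\in A}g_j=\sum_{j\in A'}g_j$ can be imposed by adding a new index $\ell$ and the sets $A\cup\{\ell\}$ and $A'\cup\{\ell\}$. Apart from imposing the equation, this only determines $g_\ell$.

(i) The equations $g_{j'}=g_j$ and $g_{j''}=g_j+g_{j'}$ double an unknown. Repeatedly double $g_1$ and $g_2$. One more equation, read from the binary expansions of $p$ and $p+q$, imposes $p\,g_1=(p+q)g_2$.

(ii) Alon and Vu [16] proved that there are invertible $n\times n$ matrices $A$ with entries in $\{0,1\}$ whose inverse has an entry $(A^{-1})_{ab}$ of absolute value $M=n^{(1/2+o(1))n}$. Introduce a vector $\xi$ of $n$ new unknowns. Require coordinate $b$ of $A\xi$ to equal $g_2$ and the other coordinates to vanish. Then $\xi_a=\pm Mg_2$. According to the sign, impose $g_1=g_2+\xi_a$ or $g_1+\xi_a=g_2$.

This is a lever with ratio $1/M$ and $m=k=2n+3$. Its Markov graph has $2m+2k+9=8n+21$ partially observed variables and ambiguity $\tanh(\ln2/(2M))<1/M$. □

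## 5 Conclusion

Exact recoverability is not the only guarantee that an m-graph can give. For graphs without edges between indicators, a correct negative answer means that the joint can be almost completely undetermined. For general m-graphs, the worst-case error behind a negative answer can lie in any subinterval of $[0,1]$, and it can be superexponentially small in the number of variables. Thus no improvement of REJ [1] as an exact algorithm, including a complete one, would accept all graphs in which the joint can be estimated to a given accuracy.

Our constructions use independences among the variables in $V$. We do not know whether the zero–one law holds when $P(V)$ is left unrestricted, as in [7]. We also do not know the smallest positive ambiguity of a graph with $N$ variables.

# 6 Supplementary Material

## 6.1 Proof of Theorem 3

Let $G$ be the graph of Figure 2 and let $C$ be the vector of core indicators. A value $c$ *opens* $i\in I$ if it sets every indicator in $N_i$ to 0. The next two lemmas describe what the data reveal about $P(x,y,c)$.

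**Lemma 4** *The following are recoverable in $G$:*

*(a) $P(x,y,c)$, whenever $c$ opens some $i\ne*$;*

*(b) $P(y,c)$, whenever $c$ opens $*$;*

*(c) $P(v|x,y)$.*

*Proof:* Suppose $c$ opens $i$. Let $z$ be a value of $Z_{N_i}$, and let $r$ be a value of the late indicators preceding $R_{E_i}$. The table entry $\rho=P(R_{E_i}=0|z,c,r)$ is positive. It is recoverable because all its arguments are observed.

Let $A$ be an event that fixes $z$, $c$, $r$, $R_{E_i}=0$, a value of $E_i$, and values of the indicators of the later $E$-variables. The manifest distribution gives $P(A)$.

Suppose $i\neq*$. Given $E_i$, the pair $(E_k,E_*)$ is independent of $X$, $Y$, the $Z$-variables, and all indicators other than $R_X,R_Y$, taken together. Hence $(R_X,R_Y)$ is independent of $(X,Y)$ given $A$, and

$$P(x,y,A)=P(A)\,P(x,y|A,R_X=R_Y=0)$$

is recoverable. Summing out $E_i$ and the later indicators leaves $\rho\,P(x,y,z,c,r)$. Divide by $\rho$ and sum over $z,r$ to obtain (a).

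For $i=*$, let $A$ also fix a value of $R_X$. Then $A$ fixes all parents of $R_Y$, so $P(y,A)=P(A)P(y|A,R_Y=0)$. The same steps give (b).

Finally, $P(v,R=0)$ is the product of $P(v|x,y)$, $P(x,y,C=0)$, and one table entry for each late indicator. All parents are observed in each of these entries, so the entries are recoverable. Now (c) follows from (a). □

The converse combines the standard sharing of a secret among each authorized set [15] with the censoring mechanism behind the criss-cross structure [8].

**Lemma 5** *Let $X,Y$ take values $\pm1$. Consider two assignments of positive tables to $X$, $Y$, the latent variables and the core indicators. Suppose they agree on $P(c)$ for all $c$, and on the quantities in Lemma 4(a) and (b). Then they extend to equivalent models for $G$ with positive tables, in which the tables of the $Z$- and $E$-variables coincide.*

*Proof:* *The remaining variables.* A *noisy copy* of a $\pm1$ vector is obtained by flipping each coordinate with probability $\epsilon>0$, independently of everything else. We choose $\epsilon$ later.

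Let $D_i$ be a noisy copy of $(X,Y)$ for $i\neq*$, and let $D_*$ be a noisy copy of $Y$. Independently for each $i$, split $D_i$ into shares indexed by $N_i$, chosen uniformly subject to their coordinatewise product being $D_i$. Any proper subset of these shares is uniform and independent of $(X,Y,D_i)$. The $Z$-variable of a core indicator lists the shares indexed by that indicator. The law of the $Z$-variables given $(X,Y)$ is positive, and it factorizes over their complete DAG.

Let $E_0$ be a noisy copy of $(X,Y,Y)$, let $E_i$ be a noisy copy of $E_{i-1}$, and let $E_*$ be a noisy copy of the third coordinate of $E_k$.

Give each late indicator a *rank* and a *source*, which is a function of its parents:

| Indicator | Rank | Source |
|---|---|---|
| $R_{E_i}$, $i\ne*$ | 2 | $D_i$ |
| $R_{E_*}$ | 1 | $D_*$ |
| $R_X$ | 2 | the first two coordinates of $E_k$ |
| $R_Y$ | 1 | $E_*$ |

*The late indicators.* A *history* $\sigma$ consists of a value $c$ and values of an initial segment of the late indicators. Its *level* is 2 if $c$ opens some $i\ne*$ or if $\sigma$ sets an indicator of rank 2 to 0. Otherwise its level is 1 if $c$ opens $*$ or if $\sigma$ sets an indicator of rank 1 to 0. All other histories have level 0.

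For $t=1,2$ we define positive functions $\mu_{t,\sigma}(x,y)$ with the following invariant: the two functions are equal at level 2, have equal sums over $x$ at level 1, and have equal totals at level 0. Start with $\mu_{t,c}=P_t(x,y,c)$, which satisfies the invariant by hypothesis.

Call the next late indicator *active* at $\sigma$ if its rank exceeds the level of $\sigma$. Set

$$\rho_{t,\sigma}(x,y)=\begin{cases}1/2&\text{if it is not active,}\\ \delta/\mu_{t,\sigma}(x,y)&\text{if it is active and has rank 2,}\\ \delta/\sum_{x'}\mu_{t,\sigma}(x',y)&\text{if it is active and has rank 1.}\end{cases}$$

Here $\delta>0$ is the same for both $t$ and is small enough that $\rho_{t,\sigma}<1$. Put

$$\mu_{t,\sigma0}=\rho_{t,\sigma}\,\mu_{t,\sigma},\qquad\mu_{t,\sigma1}=\mu_{t,\sigma}-\mu_{t,\sigma0}.$$

An inactive step preserves the level and the invariant. After an active step, the level of $\sigma0$ equals the rank. The function $\mu_{t,\sigma0}$ (rank 2) or its sum over $x$ (rank 1) is then the constant $\delta$, as required. The history $\sigma1$ keeps the level of $\sigma$ and inherits the invariant by subtraction.

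The finitely many functions $\rho_{t,\sigma}$ do not depend on $\epsilon$. The channel from $(X,Y)$ to a source of rank 2, or from $Y$ to a source of rank 1, tends to the identity matrix as $\epsilon\to0$. For small $\epsilon$, inverting this matrix gives a function of the source, with values in $(0,1)$, whose expectation given $(x,y)$ is $\rho_{t,\sigma}(x,y)$. In model $t$, use this function as the probability that the indicator is 0 after history $\sigma$. It is the constant $1/2$ when the indicator is inactive.

*Equivalence.* Fix a value $r$ of all indicators, and let $O$ be the $Z$- and $E$-variables observed under $r$. Consider the indicators that are active along $r$.

- If $R_{E_i}$ is active, then $c$ does not open $i$, so a share of $D_i$ is missing.
- If $R_X$ is active, then $E_0,\dots,E_k$ are missing. The variable $E_*$ uses only the third coordinate of the chain.
- If $R_Y$ is active, then all $E$-variables are missing.

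Thus, given $(X,Y)$, the vector $O$ and the sources of the active indicators are mutually independent. Consequently

$$P_t(x,y,o,r)=\mu_{t,r}(x,y)\,P(o|x,y).\tag{9}$$

If $r$ has level 2, this does not depend on $t$. If $r$ has level 1, then $X$ is missing and $P(o|x,y)$ does not depend on $x$. If $r$ has level 0, then $X$ and $Y$ are missing and $P(o|x,y)$ depends on neither. In each case the invariant shows that the manifest probabilities agree. □

*Proof of Theorem 3: Upper bound.* In any model write $f_j=P(B_j=0|x,y)$. For $j\ge1$ this is a function of $y$ alone. The $B_j$ are independent given $(X,Y)$.

Let $0\le i\le k$. The latent parents of $K_i$ are independent of $(X,Y,B_{T_i})$, so

$$P(x,y,N_i=0)=P(K_i=0|B_{T_i}=0)\;P(x)\,P(y)\prod_{j\in T_i}f_j.\tag{10}$$

The left side is recoverable by Lemma 4(a), and the first factor on the right involves only indicators. Taking $i\ge1$ shows that $P(x)$ and each product $P(y)\prod_{j\in T_i}f_j(y)$ are recoverable.

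Now take two equivalent models and fix $y$. Let $h=\ln(P_1(y)/P_2(y))$, and let $g_j$ be the logarithm of the corresponding ratio for $f_j(y)$. These numbers are finite by positivity, and they solve (8). With $Q(y)=P(y)f_1(y)$ in each model, Definition 2 gives

$$\frac{P_1(y)}{P_2(y)}=\left(\frac{Q_2(y)}{Q_1(y)}\right)^{s}.\tag{11}$$

By (10) with $i=0$, the function $a(x,y)=Q(y)f_0(x,y)$ is the same in both models. Hence $0\le a\le\min(Q_1,Q_2)$. By Lemma 4(b), the models also agree on

$$P(y,B_0=1,B_1=K_*=0)=\sum_xw(x)\,[Q(y)-a(x,y)].$$

Here $w(x)$ is $P(x)$ times the table entry for $K_*=0$ at $(x,B_0=1,B_1=0)$, averaged over $U,L_2,\dots,L_m$.

Lemma 2(i) and (11) give $\alpha^sP_2(y)\le P_1(y)$ and $(1-\alpha)^sP_1(y)\le P_2(y)$ for all $y$. Lemma 3 therefore bounds $d(P_1(Y),P_2(Y))$ by $(2^s-1)/(2^s+1)$. The models share $P(x)$ and, by Lemma 4(c), $P(v|x,y)$. So their joints satisfy the same bound.

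*Lower bound.* Take a solution of (8) with $h=1$, so that $1+g_1=-1/s$. Fix $0<\theta<(s/2)\ln2$. Let $X,Y$ take values $\pm1$, with $X$ uniform, and set

$$P(y)=\frac{e^{\theta y}}{2\cosh\theta},\qquad f_j(y)=\kappa\,e^{\theta g_jy}\quad(j\ge1),$$

where $\kappa>0$ is small enough that every $f_j<1$. By (8), $P(y)\prod_{j\in T_i}f_j(y)$ is constant for $1\le i\le k$.

The function $Q(y)=P(y)f_1(y)$ is proportional to $e^{-\theta y/s}$, and $e^{2\theta/s}<2$. Take $a$ and $\tau$ from Lemma 2(ii), and set $f_0=a/Q$.

Let each $L_j$ take values $0,1$ with $P(L_j=1)=\eta$. Define $p_j(l)=P(B_j=0|x,y,L_j=l)$ by

$$(1-\eta)\,p_j(0)+\eta\,p_j(1)=f_j,\qquad\eta\,p_j(0)+(1-\eta)\,p_j(1)=\tfrac12.\tag{12}$$

For small $\eta>0$ the solutions lie in $(0,1)$, and for $j\ge1$ they do not involve $x$. Let $\lambda(l)=P(L_j=1-l)/P(L_j=l)$. By the second equation of (12), weighting by $\lambda(L_j)$ turns $B_j$ into a fair coin. Put $\Lambda_i=\prod_{j\notin T_i}\lambda(l_j)$ for $0\le i\le k$.

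For nonempty $S\subseteq I$, define $\pi_S$ by the first rule that applies:

1. If $b_{T_i}=0$ for some $i\in S\setminus\{*\}$, then $\pi_S=\Lambda_i$ for the least such $i$.
2. If $*\in S$ and $b_1=0$, then $\pi_S=(1+\tau xb_0)\Lambda_0$.
3. Otherwise $\pi_S=1$.

This is a positive function of the parents of $K_S$ other than $U$. Lemma 1 supplies tables for $U$ and the $K_i$.

Under rule 1, $P(x,y,b,K_S=0)$ is proportional, as a function of $(x,y)$, to $P(y)\prod_{j\in T_i}f_j$. This is constant for $i\ge1$ and equals $a(x,y)$ for $i=0$. In both cases it is invariant under $(x,y)\mapsto(-x,-y)$.

Under rule 2, $P(x,y,b,K_S=0)$ is proportional to $a(x,y)$ if $b_0=0$, and to $(1+\tau x)[Q(y)-a(x,y)]$ if $b_0=1$. In both cases its sum over $x$ does not depend on $y$.

Obtain a second assignment by negating $x$ and $y$ in all tables, so that $P_2(x,y,c)=P_1(-x,-y,c)$. The two assignments agree on $P(c)$. Let $b$ be the $B$-part of $c$, and let $S$ be the set of $i$ for which $c$ sets $K_i=0$. Then

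$$P(x,y,c)=\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}P(x,y,b,K_{S'}=0).$$

If $c$ opens some $i\neq*$, every term falls under rule 1, so the assignments agree on $P(x,y,c)$. If $c$ opens $*$, every term falls under rule 1 or rule 2, so they agree on $P(y,c)$.

Lemma 5 now gives equivalent models whose joints are at distance $\tanh\theta$. As $\theta\to(s/2)\ln2$, this tends to $(2^s-1)/(2^s+1)$. □

## 6.2 Ambiguity in Markov models

Let $G$ be the graph of Figure 1 or Figure 2, and let $H$ be its set of latent variables. These are roots, and all their children are indicators.

Form a Markov m-graph $G'$ by making the variables in $H$ partially observed, with a vector $R'$ of new indicators. The parents of each new indicator are $Y$ and the earlier new indicators. Every new indicator is also made a parent of every old indicator. We continue to write $V$ for the partially observed variables of $G$.

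**Theorem 4** $\Delta(G')=\Delta(G)$.

*Proof: Upper bound.* In a model for $G'$, conditioning on $R'=r'$ changes the table of the root $Y$ and selects tables for the old indicators. It changes nothing else, so the result is a model for $G$.

Equivalent models for $G'$ have the same $P(r')$ and give equivalent models for $G$ for every $r'$. By convexity of $d$, their laws of $V$ are at distance at most $\Delta(G)$. The set $H$ is independent of $(V,R')$, so $P(H)=P(H|R'=0)$ is recoverable. Their laws of $V\cup H$ are therefore at the same distance as their laws of $V$.

*Lower bound.* The pairs of models constructed for Theorems 2 and 3 share their tables for $H$ and for $V\setminus\{Y\}$. Keep these tables, and define the law of $(Y,R')$ in model $t$ as follows. With probability $1-\eta$, all new indicators equal 1 and $Y$ has law $P_t(Y)$. With probability $\eta$, the vector $R'$ is uniform on its other values and $Y$ is independently uniform. This law factorizes over the complete DAG on $Y$ and $R'$.

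Let the old indicators use their old tables when all new indicators equal 1, and let them be fair coins otherwise. In the first case $H$ is missing, and the manifest probabilities are $1-\eta$ times the old ones. In the second case the two models have the same law. So they are equivalent, and their joints are at $1-\eta$ times the old distance. Let $\eta\to0$. □

**Example 3** *Applied to Figure 1, Theorem 4 gives a Markov m-graph with four partially observed variables and ambiguity exactly $1/3$.*

All the pairs of models built for Theorems 2, 3 and 4 have strictly positive tables. These theorems and Corollary 1 therefore remain true if positivity is required of the full law, as in [9], rather than only of the manifest distribution.
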